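# Exact Inter-Sample Safety Constraints of Logarithmic Size for Hierarchical Planning with Sampled Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical predictive control, a slow planner holds its input for $M$ steps of a fast tracking controller. The plan must satisfy the state constraints and avoid the obstacles at all $M$ steps. Written out directly, these inter-sample constraints need as many binary variables as planning at the fast rate, while the usual shortcuts discard safe plans. We show that neither cost is necessary. We consider a sampled linear system with $n$ states and $m$ inputs, a fixed planning period, and bounded polyhedral constraints and polyhedral obstacles with a fixed number of facets. The safe holds then have an explicit, exact mixed-integer linear formulation with $O(\log M)$ variables and constraints. At polylogarithmic size, $(n+m+o(1))\log_2M$ binary variables suffice, and for $m\le n$ the coefficient $n+m$ is optimal in the worst case. Without obstacles there is an exact linear formulation of size $O((\log M)^{\lceil n/2\rceil})$, even if none of the $M$ sampled copies of a constraint is redundant. In contrast, a planner that may change its input at every fast step can need $\Omega(M)$ integer variables for one square obstacle. The bounds are asymptotic in $M$ and concern formulation size, not solver time.

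## 1 Introduction

Drones, mobile robots and other autonomous vehicles are commonly steered by two layers. A slow planner finds a route around the obstacles, and a fast controller tracks it despite disturbances [2, 3]. The reason for the split is computational: the non-convex part of the problem should be solved on a coarse time grid. Collisions, however, can occur between the points of that grid.

Kögel, Ibrahim, Kallies and Findeisen [1] give a scheme of this kind with safety guarantees. Their planner is a mixed-integer linear program (MILP). It holds its input for $M$ controller steps and selects one of several tracking modes, each with its own error bound. Safety rests on inter-sample constraints, which impose tightened state constraints and enlarged obstacles at all $M$ steps. The authors note that these constraints can be numerous and suggest removing redundant ones. Written out, they need a binary variable for every obstacle facet at every fast step, just like a planner without hierarchy. This leaves a basic question. Does the separation of time scales really shrink the planning problem, if no safe hold may be lost?

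Inter-sample safety has been studied from several directions. In [4], consecutive samples must lie on the safe side of a common obstacle facet, which is conservative. In [5], the facet may change at one intermediate point of a straight segment, chosen from a list, and [6] reduces the binary variables needed for this choice. Exact but nonlinear conditions for segments, together with over-approximations, are derived in [7]. In [8], avoidance times are added iteratively. The layered scheme in [9] guarantees output constraints at the slow samples and leaves the fast samples to future work.

Logarithmic encodings of disjunctions [10] reduce the binary variables per sample, but not the number of samples. Applied to a list of all cells cut out by the sampled facets, they give $O(\log M)$ binary variables at a size polynomial in $M$. For convex constraints, the closest result is due to Bogomolov, Fiorini, Maksimenko and Pashkovich [11]. They describe the convex hull of the points $(\ell,\ell^2,\dots,\ell^n)$, $\ell\le M$, by $O((\log M)^{\lfloor n/2\rfloor})$ inequalities in a lifted space. By duality this covers pure integrator chains. Like the earlier construction in [12], it uses reflection symmetries, which general linear systems lack. We know of no earlier exact formulation of polylogarithmic size for general linear dynamics.

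We answer the question for sampled linear systems with a fixed planning period and bounded polyhedral constraints. The dimensions and the number of facets are fixed while $M$ grows. There are three contributions.

1. We give an explicit, exact MILP formulation of the inter-sample constraints of size $O(\log M)$ (Theorem 1). The MILP chooses the few time instants at which it checks the constraints.
2. We determine the number of binary variables needed. At polylogarithmic size, $(n+m+o(1))\log_2M$ suffice (Theorem 2). For $m\le n$, the coefficient is optimal over obstacles that may depend on $M$. One fixed square already forces $\log_2(M/2)$ integer variables, and $\lfloor M/2\rfloor$ if the input is not held (Theorem 4).
3. We show that convex inter-sample constraints need no binary variables. They have an exact linear formulation of size $O((\log M)^{\lceil n/2\rceil})$ (Theorem 3). The proof replaces reflections by a decomposition into periodic layers.

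Section 2 states the problem. Section 3 contains the formulations, the lower bounds and the consequences for the planner. Section 4 applies them to a quadcopter, and Section 5 concludes.

*Notation.* The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and difference, $\operatorname{rem}$ is the nonnegative remainder, and $\mathbf 1$ is the all-ones vector. For a sequence $s$ we write $(Ss)(\ell)=s(\ell+1)$ and $\Delta=S-1$. A *sign change* of $s$ is a pair $\ell,\ell+1$ such that exactly one of $s(\ell)$, $s(\ell+1)$ is negative.

## 2 Problem Formulation

We use the vehicle model of [1],
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k),$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Mode $i$ has state and input sets $\mathbb X_i,\mathbb U_i$. Its tracking error is accounted for by a polytope $\mathbb Z_i$ and a feedback gain $K$. The obstacle set $\mathbb O$ is a finite union of open convex polyhedra.

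*Safe holds:* The planner uses the disturbance-free dynamics and keeps its input constant for $M\ge2$ steps. We call the pair $\xi=(x_p,u_p)$ of initial state and held input a *hold*. It evolves as
$$\xi_\ell=(x_\ell,u_p)=G^\ell\xi,\qquad G=\begin{bmatrix}A&B\\0&I\end{bmatrix}.$$
Each of the $N$ holds of a plan must satisfy, for $\ell=0,\dots,M-1$,
$$x_\ell\in\mathbb X_i\ominus\mathbb Z_i,\qquad u_p\in\mathbb U_i\ominus K\mathbb Z_i,\qquad Cx_\ell\notin\mathbb O\oplus(-C)\mathbb Z_i.\tag{1}$$
The cases $\ell\ge1$ are the inter-sample constraints of [1, Assumption 3].

Fix the mode. Then (1) is a list of *clauses* $\mathcal A_c$, each a finite set of affine functions $g$ of which at least one must be nonnegative. An obstacle gives a clause with one function per facet. A state or input inequality gives a clause with a single function. The set of safe holds is
$$\mathbb S=\{\xi:\ \text{for all }c\text{ and }0\le\ell<M\text{ there is }g\in\mathcal A_c\text{ with }g(G^\ell\xi)\ge0\}.\tag{2}$$

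**Assumption 1** (Bounded polyhedral constraints). The clauses contain at most $q$ functions in total, and the clauses with a single function define a bounded polytope.

**Assumption 2** (Sampled dynamics). Every eigenvalue $\lambda$ of $A$ satisfies $|\lambda-1|\le\Lambda/M$.

Suppose that $A=e^{A_cT_p/M}$ comes from a continuous-time system with planning period $T_p$, and let $\rho$ be the spectral radius of $A_c$. Then Assumption 2 holds for all $M$ with $\Lambda=e^{\rho T_p}-1$. If no eigenvalue of $A_c$ has positive real part, $\Lambda=\rho T_p$ suffices.

*Formulations:* A *formulation* of a set is a system of linear equations and inequalities with real coefficients whose solutions project exactly onto that set. It may contain auxiliary variables, some of them binary. It is *linear* if none is binary. Its *size* is the number of variables plus the number of constraints.

Unless stated otherwise, implied constants depend only on $n,m,q,\Lambda$. In particular, the matrices and the constraints may change with $M$.

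## 3 Compact Exact Formulations of the Inter-Sample Constraints

### 3.1 Slack sequences

Let $\chi_A$ be the characteristic polynomial of $A$. Let $V$ be the space of real sequences on $\{0,1,\dots\}$ with $\chi_A(S)\Delta s=0$. It has dimension $n+1$ and is invariant under $S$.

Every *slack sequence* $s_g(\ell)=g(G^\ell\xi)$ lies in $V$. Indeed, $(G-I)\xi$ has the form $(v,0)$, so $\Delta s_g(\ell)$ is a linear function of $A^\ell v$, and the Cayley–Hamilton theorem applies. Note also that $\Delta^is_g(\ell)$ is a fixed affine function of $\xi_\ell$.

On a short interval, the members of $V$ behave like polynomials of degree $n$. Part (c) below is a discrete version of Thom's lemma [13].

**Lemma 1** (Behavior on a window). Let Assumption 2 hold, let $L\ge1$ satisfy $8(n+1)\Lambda L\le M$, and let $\mathcal I=\{0,\dots,L\}$. Every nonzero $s\in V$ has the following properties.

(a) For some $k\le n$, we have $\Delta^ks(0)\neq0$ and $\frac23\le\Delta^ks(\ell)/\Delta^ks(0)\le\frac43$ on $\mathcal I$.

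(b) The sequence $s$ has at most $n$ sign changes in $\mathcal I$.

(c) Let $a\le a'$ lie in $\mathcal I$. If $s(a),s(a')\ge0$ and $\Delta^is(a)\,\Delta^is(a')\ge0$ for $1\le i<n$, then $s\ge0$ on $[a,a']$.

(d) If $s$ vanishes on a set $J\subset\mathcal I$ of $n$ points, then $s(\ell)=\psi(\ell)\prod_{j\in J}(\ell-j)$ on $\mathcal I\setminus J$. Here $\psi$ has constant nonzero sign and $\max|\psi|\le2\min|\psi|$.

*Proof.* (a) Put $\omega=1/(4L)$, $z_i=\omega^{-i}\Delta^is$ and $z=(z_0,\dots,z_n)$. The recurrence reads $\prod_{i=0}^n(\Delta-\mu_i)s=0$ with $|\mu_i|\le\Lambda/M\le\omega/(2n+2)$. Expanding it gives
$$|z_{n+1}|\le\Big(\big(1+\tfrac1{2n+2}\big)^{n+1}-1\Big)\|z\|_\infty\le\|z\|_\infty .$$
Since $\Delta z_i=\omega z_{i+1}$, we get $\|\Delta z\|_\infty\le\omega\|z\|_\infty$. Hence, for $\ell\in\mathcal I$,
$$\|z(\ell)-z(0)\|_\infty\le(e^{1/4}-1)\|z(0)\|_\infty\le\tfrac13\|z(0)\|_\infty.$$
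Choose $k$ with $|z_k(0)|=\|z(0)\|_\infty$, which is positive because $s\ne0$.

(b) At successive sign changes of a sequence, its difference is nonzero with alternating signs. Taking a difference therefore lowers the number of sign changes in $\mathcal I$ by at most one. By (a), $\Delta^ks$ has none.

(c) The sequence $\Delta^ks$ has one sign on $[a,a']$. If $\Delta^is$ has one weak sign there for some $1\le i\le k$, then $\Delta^{i-1}s$ is monotone. Its end values do not have opposite signs, so it also has one weak sign. Descending, we find that $s$ is monotone, or that $k=0$ and $s$ has one strict sign. Either case gives $s\ge0$.

(d) A divided difference of order $k$ on distinct points of $\mathcal I$ is a convex combination of values $\Delta^ks(\ell)/k!$ with $\ell\in\mathcal I$. For consecutive points this is the definition. Otherwise, insert a missing integer $t$ between the extreme points $t_0$ and $t_k$, use
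$$(t_k-t_0)\,s[t_0,\dots,t_k]=(t-t_0)\,s[t_0,\dots,t_{k-1},t]+(t_k-t)\,s[t,t_1,\dots,t_k],$$
and argue by induction on $t_k-t_0$.

By (a), no such divided difference vanishes. Thus $s$ has at most $k$ zeros in $\mathcal I$, and $k=n$. Newton's formula gives $\psi(\ell)=s[J\cup\{\ell\}]$, and (a) yields the claim. ∎

We cut $\{0,\dots,M-1\}$ into at most $1+8(n+1)\Lambda$ *windows*. Each is a single point or a translate of an interval as in Lemma 1. Since $V$ is shift invariant, the lemma applies on each translate. Parts (b) and (c) are trivial on single points and for the zero sequence.

### 3.2 An MILP of logarithmic size

The idea is to make the checking times decision variables. Splitting a trajectory where its derivatives change sign is used for logical encodings of hybrid automata in [14]. We combine it with repeated squaring, so that a variable checking time costs only $O(\log M)$ linear constraints.

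**Theorem 1** (Exact formulation of logarithmic size). Under Assumptions 1 and 2, the set $\mathbb S$ has a formulation of size
$$O\big((1+\Lambda)\,n^3q\,\big((n+m)\log M+nq\big)\big),$$
with an absolute implied constant.

*Proof.* We first describe a variable checking time, then the formulation, and then verify exactness.

1) Let $R$ bound the $\infty$-norm on the polytope of Assumption 1, and let $\bar b=\lceil\log_2M\rceil$. A *checkpoint* is an integer $a=\sum_{b<\bar b}2^b\beta_b$ with binary digits $\beta_b$. We attach to it continuous vectors $\zeta_b,\zeta_b'$ with $\zeta_0=\xi$ and
$$\zeta_{b+1}=\zeta_b+(G^{2^b}-I)\zeta_b',\qquad|\zeta_b'|\le\beta_bR\mathbf 1,\qquad|\zeta_b-\zeta_b'|\le(1-\beta_b)R\mathbf 1.\tag{3}$$
These standard product constraints force $\zeta_b'=\beta_b\zeta_b$, and hence $\zeta_{\bar b}=G^a\xi$. They are feasible whenever $\xi\in\mathbb S$ and $a<M$, because each $\zeta_b$ is then one of $\xi_0,\dots,\xi_a$. So all values $\Delta^is_g(a)$ are available as affine expressions.

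2) For each clause $\mathcal A_c$ and each window, introduce $\bar r=1+n^2|\mathcal A_c|$ *blocks* $[a_r,a_r']$. Their ends are checkpoints in the window. Require that $a_1$ and $a'_{\bar r}$ are the first and last points of the window, and that
$$a_r\le a_r',\qquad a_{r+1}\le a_r'+1 .$$
The blocks then cover the window.

For each block, $|\mathcal A_c|$ binary variables with sum one select a function $g\in\mathcal A_c$. Another $n-1$ binary variables select signs $\sigma_1,\dots,\sigma_{n-1}\in\{\pm1\}$. For the selected function and signs, big-M inequalities impose
$$s_g\ge0,\qquad\sigma_i\Delta^is_g\ge0\quad(1\le i<n)\qquad\text{at both }a_r\text{ and }a_r'.\tag{4}$$
There are $O((1+\Lambda)n^3q)$ blocks, each of size $O((n+m)\log M+nq)$.

3) In any solution, Lemma 1(c) shows that the selected $s_g$ is nonnegative on its whole block. Hence $\xi\in\mathbb S$.

Conversely, let $\xi\in\mathbb S$. For a clause $\mathcal A_c$, cut each window at all sign changes of $\Delta^is_g$, for $g\in\mathcal A_c$ and $0\le i<n$. These sequences lie in $V$, so Lemma 1(b) gives at most $\bar r$ blocks. Repeat the last block if there are fewer. On each block, each of these sequences is nonnegative throughout or negative throughout. Select a $g$ that satisfies the clause at the start of the block, and the matching signs. Then (4) holds. ∎

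For systems that do not oscillate, Assumption 2 can be dropped, and the planner can even choose how long to hold its input.

**Proposition 1** (Long holds of variable duration). Let Assumption 1 hold, and let all eigenvalues of $A$ be real and positive. Then the set
$$\{(\xi,\ell,G^\ell\xi):\ 0\le\ell<M,\ \text{all clauses hold at }\xi_0,\dots,\xi_\ell\}$$
has a formulation of size $O(n^2q((n+m)\log M+nq))$, with an absolute implied constant.

*Proof.* Replace $\Delta^i$ by $D_i=\prod_{k\le i}(S-\lambda_k)$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues. For $s\in V$, the sequence $D_ns$ is constant. Moreover,
$$\Delta(\lambda^{-\ell}f)=\lambda^{-\ell-1}(S-\lambda)f,$$
and positive weights preserve signs. The proofs of Lemma 1(b) and (c) therefore apply on intervals of any length, and $D_is$ has at most $n-i$ sign changes.

Now use the construction of Theorem 1 with the single window $\{0,\dots,\ell\}$, whose end $\ell<M$ is itself a checkpoint. Here $1+|\mathcal A_c|\,n(n+1)/2$ blocks per clause suffice. ∎

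Thus, for such systems, a plan with $N$ segments can look ahead on the order of $NM$ steps with an MILP of size $O(N\log M)$.

### 3.3 The number of binary variables

In Theorem 1, every checkpoint has its own digits. Yet all checkpoints are determined by the $n+m$ real numbers in $\xi$. We now exploit this.

**Theorem 2** (Few binary variables at small size). Under Assumptions 1 and 2, the set $\mathbb S$ has a formulation of size $(\log M)^{O(1)}$ with at most
$$(n+m)\log_2M+O(\log\log M)$$
binary variables, as $M\to\infty$.

The proof uses sets definable in the structure $\mathbb R_{\rm an}$. These are built from polynomials, and from analytic functions restricted to compact boxes, by Boolean operations and projections. In a definable family, the finite members have bounded cardinality, and definable maps do not increase dimension [15]. We also need the $C^r$-parameterization theorem of Cluckers, Pila and Wilkie [16], in the following form.

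> Let $(Y_\pi)$ be a family of subsets of $[0,1]^k$ of dimension at most $D$, definable in $\mathbb R_{\rm an}$. There is a constant $c$ such that, for every $r\ge1$ and every $\pi$, the set $Y_\pi$ is covered by the images of at most $cr^c$ maps $\varphi:(0,1)^D\to[0,1]^k$ of class $C^r$ with $\|\partial^\alpha\varphi\|_\infty\le|\alpha|!$ for all $|\alpha|\le r$.

*Proof of Theorem 2.* Put $D=n+m$ and assume $M\ge2\Lambda$. We show that a small Boolean circuit produces the checkpoints of Theorem 1 from few input bits, and then write the circuit as linear constraints.

1) The numbers $M\log\lambda$, for the roots $\lambda$ of $(z-1)\chi_A(z)$, have modulus at most $2\Lambda$ and are closed under conjugation. They are the characteristic roots of a real linear differential equation of order $n+1$. Its coefficient vector $\gamma$ lies in a fixed compact box.

Let $f(t;\gamma,v)$ be the solution with initial data $v$. It is analytic in $(t,\gamma)$ and linear in $v$. Sampling at $t=\ell/M$ maps the solutions bijectively onto $V$. Hence
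$$\Delta^is_g(\ell)=f(\ell/M;\gamma,v_{g,i}(\xi))$$
with affine maps $v_{g,i}$. Let the parameter $\pi$ collect $\gamma$ and the coefficients of these maps.

Each nonzero solution has a bounded number of zeros in $[0,1]$. For every $g$ and $0\le i<n$, list the zeros of $f(\cdot\,;\gamma,v_{g,i}(\xi))$ in $[0,1]$ in increasing order. Pad each list with the value $0$ to a fixed length, using only padding for the zero solution. The combined list $\tau(\pi,\xi)$ is a definable function. So the sets $Y_\pi=\tau(\pi,\mathbb R^D)$ form a definable family of dimension at most $D$, which depends only on $n,m,q,\Lambda$.

A sign change of $\Delta^is_g$ at $\ell,\ell+1$ gives a zero in $[\ell/M,(\ell+1)/M]$. Therefore every checkpoint chosen in part 3 of the proof of Theorem 1 is a window end, or lies within distance $1$ of an entry of $M\tau(\pi,\xi)$.

2) Apply the parameterization theorem with $r=\bar b$. Then $\tau(\pi,\xi)=\varphi(\theta)$ for one of $(\log M)^{O(1)}$ maps $\varphi$ and some $\theta\in(0,1)^D$. Replace $\theta$ by the center of a dyadic cube of side $2^{-\bar b}$ containing it. This changes each entry of $\varphi$ by at most $D/M$.

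Cut $(0,1)^D$ into cubes of side $1/D$. In such a cube, the $1$-norm distance to the center is at most $1/2$. The Taylor polynomial of $\varphi$ of degree $r-1$ therefore has error at most $2^{-r}\le1/M$. It has $O(r^D)$ coefficients, each of modulus at most $D^r$. Rounding them to $O(\log M)$ bits adds an error of at most $1/M$.

Schoolbook integer arithmetic thus gives a Boolean circuit of size $(\log M)^{O(1)}$ that computes every entry of $M\tau(\pi,\xi)$ up to an error of $D+3$. Its inputs are the index of $\varphi$ and the $D\bar b$ digits of the dyadic cube.

There are $O(1)$ checkpoints. For each, $O(1)$ further input bits select a computed entry or a window end, and an integer correction of modulus at most $D+4$. The circuit outputs the $\bar b$ lowest digits of the result. It has $D\log_2M+O(\log\log M)$ inputs. For every $\xi\in\mathbb S$, some input produces the required checkpoints.

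3) Declare only the inputs of the circuit binary. Model a NOT gate by $\beta'=1-\beta$, and an AND gate by
$$0\le\beta''\le\beta,\qquad\beta''\le\beta',\qquad\beta''\ge\beta+\beta'-1.$$
As is well known [17], this forces every gate variable to its Boolean value. Substitute the outputs for the digits in (3), and keep the $O(1)$ binary variables that select functions and signs.

Every solution is a solution of the formulation in Theorem 1, and so has $\xi\in\mathbb S$. By part 2, every $\xi\in\mathbb S$ extends to a solution. ∎

**Remark 1** (Dependence on the obstacles). The coefficient $n+m$ does not depend on the number of obstacles. The lower-order term and the exponent of the size do.

### 3.4 Convex constraints without binary variables

Without obstacles, $\mathbb S$ is a polytope, and one would like to keep its description convex. We first treat functions that are bounded away from zero.

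**Lemma 2** (Functions of bounded ratio). Let $E$ be a space of real functions on a finite set, of dimension $k$, and let $\kappa\ge1$. There are at most $(k+1)(2k\kappa+1)^k$ nonnegative functions whose cone contains every positive $f\in E$ with $\max f\le\kappa\min f$.

*Proof.* Choose points $t_1,\dots,t_k$ that maximize the modulus of the evaluation determinant of a basis of $E$. By Cramer's rule, the associated Lagrange basis satisfies $|e_i|\le1$, and $f=\sum_if(t_i)e_i$.

Partition the set into at most $(2k\kappa+1)^k$ classes on which each $e_i$ varies by at most $1/(k\kappa)$. Scale $f$ so that $1\le f\le\kappa$. On a class $T$, with $m_i=\min_Te_i$,
$$f=\sum_if(t_i)(e_i-m_i)+\sum_if(t_i)m_i .$$
The first sum is at most $1$, so the constant second sum is nonnegative. The functions $1_T$ and $1_T(e_i-m_i)$ therefore suffice. ∎

**Theorem 3** (Exact linear formulation). Let Assumptions 1 and 2 hold, and let every clause consist of a single function. Then $\mathbb S$ has a linear formulation of size $O((\log M)^{\lceil n/2\rceil})$.

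*Proof.* It suffices to treat one slack sequence on one window $\mathcal I=\{0,\dots,L\}$ with $L>n$. We construct $O((\log L)^{\lceil n/2\rceil})$ nonnegative functions $h_r$ on $\mathcal I$ whose cone contains every $s\in V$ that is nonnegative on $\mathcal I$. As in Yannakakis' factorization theorem [18], this gives
$$s_g\ge0\text{ on }\mathcal I\iff s_g=\textstyle\sum_r\mu_rh_r\text{ on }\mathcal I\text{ for some }\mu\ge0 .$$
The equations are affine in $(\xi,\mu)$. After deleting dependent ones, their number is at most the number of variables plus one.

The members of $V$ that are nonnegative on $\mathcal I$ form a pointed polyhedral cone. So it suffices to represent a generator $s$ of an extreme ray. It vanishes on a set $J\subset\mathcal I$ of $n$ points. By Lemma 1(d), after scaling,
$$\prod_{j\in J}|\ell-j|\le s(\ell)\le2\prod_{j\in J}|\ell-j|\qquad(\ell\in\mathcal I).\tag{5}$$
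We separate the zeros by periodic sets, write $s$ on each set as a sum of periodic layers, and count the possible types of layers.

1) *Separating the zeros.* A *comb* of period $p$ is a set
$$\{\ell\in\mathbb Z:\operatorname{rem}(\ell-o,p)<p/2\},$$
where $p$ is a power of two and $o$ is an integer multiple of $p/(32n)$. There are at most $32n$ combs of each period, and the complement of a comb is a comb.

Suppose that $J$ has at least two points, and let $\delta$ be its diameter. Take $p$ with $4\delta\le p<8\delta$. A largest gap between consecutive points of $J$ exceeds $p/(8n)$. It therefore contains an admissible $o$ at distance at least $p/(32n)$ from both of its ends.

All of $J$ lies within $p/4$ of $o$. So the comb contains the points of $J$ above $o$, and its complement contains those below. Each of the two combs has distance at least $p/(32n)$ from the points of $J$ in the other.

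Repeat this for the two parts of $J$ until single points remain. For $j\in J$, let $\mathcal Q_j$ be the intersection of the combs on the way to $j$. The sets $\mathcal Q_j$ partition $\mathbb Z$ and have the following property:

> (P) For every $j'\in J\setminus\{j\}$ there is a comb of period $p\ge|j-j'|$ that contains $\mathcal Q_j$ and $j$, and has distance at least $p/(32n)$ from $j'$.

We count the sets $\mathcal Q_j$ that can arise. Let $J$ consist of $k$ maximal runs of consecutive integers. By Lemma 1(d), the product $\prod_{j\in J}(\ell-j)$ has one sign on $\mathcal I\setminus J$. Hence every run containing neither $0$ nor $L$ has even length.

On the way to $j$ there are fewer than $n$ splits. At most $k-1$ of them occur at gaps larger than one, and the others have $p<8n$. If $J$ does not contain both $0$ and $L$, then $k\le\lceil n/2\rceil$. If it contains both, then $k\le n/2+1$, but the first period is determined by $L$.

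In both cases, all but at most $\lceil n/2\rceil-1$ periods have $O(1)$ possible values. The remaining ones have $O(\log L)$ possible values. Thus only $O((\log L)^{\lceil n/2\rceil-1})$ sets $\mathcal Q_j$ arise.

2) *The size of $s$ near one zero.* Fix $j$ and put $\phi(t)=\prod_{j'\in J}(t+|j-j'|)$ for $t\ge0$. One factor is $t$, so
$$\alpha\phi(t)\le\phi(\alpha t)\le\alpha^n\phi(t)\qquad(\alpha\ge1).\tag{6}$$
By (5), $s(y)\le2\phi(|y-j|)$ for all $y\in\mathcal I$.

For a lower bound, let $P$ be a power of two. Let $y\in\mathcal I$ be congruent modulo $P$ to a point of $\mathcal Q_j$, with $|y-j|\le P/(64n)$. Take $j'\neq j$ and the comb from (P). If $p\le P$, then $y$ lies in the comb. If $p>P$, then $y$ is within $p/(64n)$ of the point $j$ of the comb. In both cases $|y-j'|\ge p/(64n)\ge|j-j'|/(64n)$, and hence
$$|y-j|+|j-j'|\le|y-j'|+2|j-j'|\le129n\,|y-j'|.$$
With $\eta=(129n)^{-n}$, (5) gives
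$$s(y)\ge\eta\,\phi(|y-j|).\tag{7}$$

3) *Periodic layers.* Let $\Gamma$ be the smallest power of two with $\Gamma\ge32/\eta$, and put $P_b=\Gamma^{b+1}$ for $b\ge0$. Among the intervals $[i\Gamma^b,(i+1)\Gamma^b)$, take the one containing $j$ and its two neighbors. Let $\mathcal N_b$ be the part of $\mathcal I$ in their union.

Points of $\mathcal N_b$ are within $2\Gamma^b$ of $j$, and all other points of $\mathcal I$ are farther than $\Gamma^b$. In particular $\mathcal N_{b-1}\subseteq\mathcal N_b$.

Let $f_b$ be the $P_b$-periodic function that equals $s$ on $\mathcal N_b$ and equals the constant
$$c_b=\tfrac\eta2\,\phi(\Gamma^b)$$
outside $\mathcal N_b+P_b\mathbb Z$. Then $0\le f_b\le2\phi(2\Gamma^b)$. For $b^*=\lceil\log_\Gamma L\rceil$, we have $f_{b^*}=s$ on $\mathcal I$.

For $b\ge1$, the functions $f_b$ and $f_{b-1}$ agree on $\mathcal N_{b-1}+P_b\mathbb Z$. Put
$$\mathcal T_b=(\mathcal Q_j\cap\mathcal I)\setminus(\mathcal N_{b-1}+P_b\mathbb Z).$$
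Telescoping gives, on $\mathcal I$,
$$1_{\mathcal Q_j}\,s=1_{\mathcal Q_j}f_0+\sum_{b=1}^{b^*}1_{\mathcal T_b}\,(f_b-f_{b-1}).\tag{8}$$

We claim that every $\ell\in\mathcal T_b$ satisfies
$$f_b(\ell)\ge2c_{b-1}\qquad\text{and}\qquad f_b(\ell)\ge2f_{b-1}(\ell).\tag{9}$$
Either $f_b(\ell)=c_b$, or $f_b(\ell)=s(y)$ with $y\in\mathcal N_b\setminus\mathcal N_{b-1}$ and $y\equiv\ell\pmod{P_b}$. In the latter case (7) applies, because $2\Gamma^b\le P_b/(64n)$, and $|y-j|>\Gamma^{b-1}$. This proves the first inequality. It also proves the second if $\ell\notin\mathcal N_{b-1}+P_{b-1}\mathbb Z$.

Otherwise $\ell\equiv y'\pmod{\Gamma^b}$ for some $y'\in\mathcal N_{b-1}$. If $f_b(\ell)=s(y)$ as above, then $y\ne y'$ and $y\equiv y'\pmod{\Gamma^b}$, so $|y-j|\ge\Gamma^b/2$. Whichever form $f_b(\ell)$ has, (6) and (7) give
$$f_b(\ell)\ge\tfrac\eta2\,\phi(\Gamma^b/2)\ge\tfrac{\eta\Gamma}8\,\phi(2\Gamma^{b-1})\ge4\phi(2\Gamma^{b-1})\ge2f_{b-1}(\ell).$$
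This proves (9).

On $\mathcal T_b$, the layer $f_b-f_{b-1}$ therefore lies between $c_{b-1}$ and $2\phi(2\Gamma^b)$. By (6), the ratio of these bounds is at most $\kappa=4(2\Gamma)^n/\eta$, which depends only on $n$.

4) *Counting the layers.* The *type* of a layer consists of $\mathcal Q_j$, the level $b$, and the residues modulo $P_b$ of the end points of $\mathcal N_b$ and $\mathcal N_{b-1}$. Each end point is $L$, a multiple of $\Gamma^{b-1}$, or one less than such a multiple. For given $b$, the residues thus have $O(1)$ possible values. By part 1, there are $O((\log L)^{\lceil n/2\rceil})$ types.

The type determines $\mathcal T_b$. With $a=\min\mathcal N_b$, we have
$$f_b(\ell)=(S^as)\big(\operatorname{rem}(\ell-a,P_b)\big)\qquad\text{on }\mathcal N_b+P_b\mathbb Z,$$
and $f_b$ is constant elsewhere. Since $S^as\in V$, the function $f_b$ lies in a space of dimension at most $n+2$ that depends only on the type. The same holds for $f_{b-1}$.

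Apply Lemma 2 on $\mathcal T_b$, with $k\le2n+4$, and extend the resulting functions by zero. This gives $O(1)$ nonnegative functions whose cone contains all layers of that type.

Finally, $f_0$ is nonnegative and $\Gamma$-periodic. So $1_{\mathcal Q_j}f_0$ is a nonnegative combination of the indicators of the $\Gamma$ residue classes within $\mathcal Q_j$. Summing (8) over $j\in J$ completes the proof. ∎

**Remark 2** (Terminal sets). Theorem 3 also applies to the maximal admissible sets [19] used as terminal sets in predictive control. Let the closed-loop matrix at sampling time $h$ be $I+hF+o(h)$ with $F$ Hurwitz. Let the constraint set be a fixed compact polytope with the origin in its interior. A quadratic Lyapunov function for $F$ contracts by a factor $1-ch$ per step, for some $c>0$ and small $h$. So $M=O(1/h)$ steps determine the set, and $\Lambda$ is bounded. The set thus has an exact linear formulation of size $O((\log(1/h))^{\lceil n/2\rceil})$.

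### 3.5 Lower bounds

In the *corner example*, the vehicle is $\dot y=u$ in the plane, with $T_p=1$ and $y,u\in[-2,2]^2$. The only obstacle is the square $(-1,0)^2$. A plan consists of the initial state and the inputs over $N$ planning periods.

Call a set of plans *sandwiched* if it contains every plan that is safe in continuous time, and only plans that are safe at the fast samples. Bounds for sandwiched sets do not depend on admitting plans that cut the corner between samples.

**Theorem 4** (Lower bounds). Parts (a) to (c) hold for formulations of any size, even with arbitrary convex constraints.

(a) Let $1\le m\le n$. There is a system with $\Lambda=0$, and for each $M$ a set of constraints with $q=4(n+m)$ and obstacles of thickness $1/(2M)$, for which $\mathbb S$ needs $(n+m)\log_2M-O(1)$ binary variables.

(b) In the corner example with held inputs, every sandwiched set needs at least $\lceil N/2\rceil\log_2(M/2)$ integer variables, even if these are unbounded.

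(c) If the input may change at every fast step, every sandwiched set in the corner example needs at least $\lfloor NM/2\rfloor$ integer variables.

(d) For the double integrator, a single position constraint can give $M$ irredundant inequalities, and then every linear formulation has size at least $\log_2M$.

*Proof.* If two points of a set have the same binary vector in a formulation, the segment between them lies in the set. If their integer vectors are congruent modulo $2$, their midpoint lies in the set. The second observation is the midpoint lemma of Lubin, Vielma and Zadik [20].

(a) Take $m$ decoupled integrator chains whose orders sum to $n$. Let $T_p=1$, and bound all states and inputs by $2$ in modulus. Under a held input, the output of a chain of order $r$ is an arbitrary polynomial $y(t)$ of degree at most $r$. For this chain, forbid the slabs
$$|y-t_i|<1/(4M),\qquad t_i=i/(r+2),\quad i=1,\dots,r+1.$$

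For $\theta$ near $(t_1,\dots,t_{r+1})$, let $y_\theta$ be the polynomial with $y_\theta(\theta_i)=t_i$. At $\theta_i=t_i$ it is $y(t)=t$. So there is $\delta>0$, independent of $M$, with the following property. If all $|\theta_i-t_i|\le\delta$, then $\theta_i\in(0,1)$, and $y_\theta(t)-t$ and all its derivatives are at most $1/2$ in modulus on $[0,1]$.

Choose such $\theta_i$ in $(\mathbb Z+\frac12)/M$, which is possible in $\Omega(M^{r+1})$ ways. Since $\dot y_\theta\ge1/2$, all samples avoid the slabs. For two different choices, some sample time lies strictly between $\theta_i$ and $\theta_i'$. At that time the two outputs lie on opposite sides of $t_i$, so a convex combination of them collides. Combining the chains gives $\Omega(M^{n+m})$ safe holds that need distinct binary vectors.

(b) For $\theta\in[0,1)$, consider the hold
$$y_\theta(t)=\big((1-\theta)(\theta-t),\ \theta(t-\theta)\big),\qquad0\le t\le1.\tag{10}$$
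Its coordinates are never both negative, so it is safe in continuous time. For $\theta\ne\theta'$, put $\delta=(\theta'-\theta)/2$. At time $t=(\theta+\theta')/2$,
$$\tfrac12\big(y_\theta(t)+y_{\theta'}(t)\big)=(-\delta^2,-\delta^2),\tag{11}$$
which lies in the obstacle. If $\theta$ and $\theta'$ are multiples of $2/M$, this time is a fast sample. There are at least $M/2$ such values.

In periods $1,3,5,\dots$, use such holds with independent values of $\theta$, alternately forward and backward in time. Join them by straight segments in the even periods, and rest in the last period if $N$ is even. The segments are safe, because all points $y_\theta(1)$ have $y_2\ge0$ and all points $y_\theta(0)$ have $y_1\ge0$. This gives at least $(M/2)^{\lceil N/2\rceil}$ safe plans whose pairwise midpoints collide at a fast sample.

(c) Let the vehicle be at the origin at even fast steps, and at $(0,-1/M)$ or $(-1/M,0)$ at odd ones. These plans move along the boundary of the obstacle and are safe in continuous time. If two of them differ at an odd step, their midpoint is inside the obstacle at that step. There are $\lfloor NM/2\rfloor$ odd steps.

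(d) Take $\ddot y=u$ with $T_p=1$, $y\ge0$ and $|y|,|\dot y|,|u|\le3$. Then $\mathbb S$ is full-dimensional. The parabola $(t-\ell/M)^2-1/(2M^2)$ violates only the inequality $y(\ell/M)\ge0$. So $\mathbb S$ has at least $M$ facets. Their preimages are distinct faces of any linear formulation, and $k$ inequalities define at most $2^k$ nonempty faces [21]. ∎

Thus the order in Theorem 1 and, for $m\le n$, the coefficient in Theorem 2 are optimal. Theorem 3 is optimal for $n=2$.

### 3.6 Consequences for the planner

**Corollary 1** (The hierarchical scheme). Let Assumptions 1 and 2 hold for each of the $N_w$ modes. In the planning problem of [1], the constraints (1) over the horizon can be replaced by either of the following:

- a system of size $O(NN_w\log M)$;
- a system of size $NN_w(\log M)^{O(1)}$ with $N_w+N(n+m+o(1))\log_2M$ binary variables.

The feasible and the optimal plans are unchanged.

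*Proof.* Apply Theorem 1 or 2 to each hold and mode. Give the modes separate continuous auxiliary variables, but let them share the binary variables of each hold. As in [1], select the mode by binary variables $d_i$ with sum one, and relax all constraints of mode $i$ by a large multiple of $1-d_i$. A finite multiple suffices, because the holds are bounded and the continuous auxiliary variables of inactive modes can be set to zero. The cost and the remaining constraints are not altered. ∎

The closed-loop guarantees of [1] therefore carry over. We can also choose $M$ much larger than the controller requires, to obtain safety in continuous time.

**Corollary 2** (Continuous-time safety). Fix a continuous-time linear system, a planning period $T_p$, and clauses satisfying Assumption 1. Let $\mathbb S^\varepsilon$ be the set of holds that satisfy all clauses, with $g\ge\varepsilon$ in place of $g\ge0$, at all times in $[0,T_p]$.

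For $0<\varepsilon\le1/2$, some set between $\mathbb S^\varepsilon$ and $\mathbb S^0$ has a formulation of size $O(\log(1/\varepsilon))$, with a constant depending on the fixed data. In the corner example, every such set needs at least $\frac12\log_2(1/\varepsilon)-2$ integer variables, and $\mathbb S^0$ has no formulation at all.

*Proof.* For holds in the bounded polytope, all slacks have a common Lipschitz constant $L_0$ in time. Apply Theorem 1 to the functions $g-\varepsilon$ with $M=\max(2,\lceil L_0T_p/\varepsilon\rceil)$. Every time is within $T_p/M$ of a sample, so the resulting set lies between $\mathbb S^\varepsilon$ and $\mathbb S^0$.

For the lower bound, shift the holds (10) by $(\varepsilon,\varepsilon)$, and let $\theta$ run through the multiples of $3\sqrt\varepsilon$ in $[0,1)$. This gives at least $1/(3\sqrt\varepsilon)$ members of $\mathbb S^\varepsilon$. By (11), their pairwise midpoints are not in $\mathbb S^0$. Letting $\varepsilon\to0$ gives the last claim. ∎

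## 4 Unmanned Aerial Vehicle Example

The linearized quadcopter of [1] has $n=10$ and $m=3$. It consists of three decoupled axes of orders $4$, $4$ and $2$. Suppose that all states and inputs have box constraints, and that the $H$ enlarged obstacles are boxes. The direct formulation then has $6HM$ binary variables per hold.

By Theorem 2, $13\log_2M+O(\log\log M)$ binary variables suffice for any fixed $H$. Each inequality involves only one axis, and the proof of Theorem 3 uses only the order of the corresponding recurrence. The state constraints therefore have a linear formulation of size $O((\log M)^2)$.

For explicit numbers, consider the simpler point-mass model with linear drag. Each axis has order two and positive real eigenvalues. The construction in Proposition 1 uses $1+6\cdot3=19$ blocks per box, each with $2\bar b+7$ binary variables. For one box and one hold of fixed duration, the numbers of binary variables are:

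| $M$ | Direct formulation | Checkpoint formulation |
|---|---|---|
| $2^4$ | 96 | 285 |
| $2^7$ | 768 | 399 |
| $2^{10}$ | 6144 | 513 |

At the value $M=10$ used in [1], the direct formulation is smaller. The gain appears for fast tracking controllers, long holds, or tight continuous-time tolerances. The table counts variables only. We report no solver experiments.

## 5 Conclusions and outlook

For sampled linear systems with bounded polyhedral constraints and a fixed planning period, exact inter-sample safety costs a formulation of size logarithmic in the ratio of the two rates. In the worst case, and for $m\le n$, it needs $(n+m+o(1))\log_2M$ binary variables per hold. Its convex part has an exact linear formulation of polylogarithmic size. Planning at the fast rate can require linearly many integer variables. Holding the input thus yields an exponential reduction in formulation size, and no safe hold has to be given up to obtain it.

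Three questions remain. The constants in Theorems 2 and 3 are large, and practical versions would need smaller ones as well as strong linear relaxations. We do not know whether the exponent in Theorem 3 can be made independent of $n$. Finally, the size in Theorem 1 grows with $\Lambda$, and we do not know whether Proposition 1 extends to long holds of oscillatory systems.

## References

1. M. Kögel, M. Ibrahim, C. Kallies, R. Findeisen. Safe hierarchical model predictive control and planning for autonomous systems. arXiv:2203.14269, 2022.
2. N. Matni, A. D. Ames, J. C. Doyle. Towards a theory of control architecture: a quantitative framework for layered multi-rate control. arXiv:2401.15185, 2024.
3. Y.-H. Chen, S. Ghori, A. Adil, E. Feron, C. Belta. Long-horizon geometry-aware navigation among polytopes via MILP-MPC and Minkowski-based CBFs. arXiv:2604.00162, 2026.
4. M. H. Maia, R. K. H. Galvão. On the use of mixed-integer linear programming for predictive control with avoidance constraints. *Int. J. Robust Nonlinear Control* 19, 2009.
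5. A. Richards, O. Turnbull. Inter-sample avoidance in trajectory optimizers using mixed-integer linear programming. *Int. J. Robust Nonlinear Control* 25, 2015.
6. R. J. M. Afonso, R. K. H. Galvão, K. H. Kienitz. Reduction in the number of binary variables for inter-sample avoidance in trajectory optimizers using mixed-integer linear programming. *Int. J. Robust Nonlinear Control* 26, 2016.
7. F. Stoican, I. Prodan, E. I. Grøtli. Exact and overapproximated guarantees for corner cutting avoidance in a multiobstacle environment. *Int. J. Robust Nonlinear Control* 28, 2018.
8. M. G. Earl, R. D'Andrea. Iterative MILP methods for vehicle control problems. *IEEE Trans. Robotics* 21, 2005.
9. C. Stamouli, A. Tsiamis, M. Morari, G. J. Pappas. Layered multirate control of constrained linear systems. arXiv:2504.10461, 2025.
10. J. P. Vielma, G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Program.* 128, 2011.
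11. Yu. Bogomolov, S. Fiorini, A. Maksimenko, K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53, 2015.
12. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
13. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.
14. A. Cimatti, S. Mover, S. Tonetta. A quantifier-free SMT encoding of non-linear hybrid automata. *Proc. FMCAD*, 2012.
15. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
16. R. Cluckers, J. Pila, A. Wilkie. Uniform parameterization of subanalytic sets and diophantine applications. *Ann. Sci. Éc. Norm. Supér.* 53, 2020.
17. L. G. Valiant. Reducibility by algebraic projections. *Enseign. Math.* 28, 1982.
18. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
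19. E. G. Gilbert, K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Trans. Autom. Control* 36, 1991.
20. M. Lubin, J. P. Vielma, I. Zadik. Mixed-integer convex representability. *Math. Oper. Res.* 47, 2022.
21. M. X. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.* 153, 2015.
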